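# Oscillation of the minimizers of the L¹-tracking functional and exact logarithmic stability for the Robin inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the recovery of a Robin coefficient φ in a plane domain by minimizing the L¹ misfit under pointwise bounds, with no penalty term. The coefficient is measurable and stays at a positive distance from the bounds. The data carry an error δg with a fixed profile g. We impose a non-lacunarity condition on g, and verify it for every integrable profile with a jump and, almost surely, for Brownian noise. The minimizer is then bang-bang with (1+o(1))H⁻¹log(1/δ) switching points, where H is a conformal modulus. Near most points it approaches a periodic square wave whose duty cycle encodes φ, and its averages over single periods converge strongly to φ.

As an application we determine the exact leading constant in the logarithmic stability of averages of φ against nonnegative H¹ weights. To first order the error can only be positive, and the minimizer attains its largest possible value.

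## Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded Jordan domain of class $\mathcal C^{1,\beta}$, $0<\beta<1$, whose boundary is cut by two points into open arcs $\Gamma_1$ and $\Gamma_2$. Measurements are taken on an open arc $M$ with $\overline M\subset\Gamma_1$. We fix a flux $\Phi\in\mathcal C_0^0(\Gamma_1)$ with $\Phi\ge0$, $\Phi\not\equiv0$, a nondegenerate arc $\mathcal K$ with $\overline{\mathcal K}\subset\Gamma_2$, and constants $0<c<c'$. Put

$$a=c\,1_{\mathcal K},\qquad b=c',\qquad \mathcal D=\{\psi\in L^\infty(\Gamma_2):\ a\le\psi\le b\}.$$

For $\psi\in\mathcal D$ the state $u_\psi\in H^1(\Omega)$ solves

$$(RP)\qquad \Delta u=0\ \text{ in }\Omega,\qquad \partial_\nu u=\Phi\ \text{ on }\Gamma_1,\qquad \partial_\nu u+\psi u=0\ \text{ on }\Gamma_2 .$$

Throughout the paper the true coefficient $\varphi$ is a measurable function satisfying

$$a+\kappa\le\varphi\le b-\kappa\quad\text{for some }\kappa>0.\tag{1}$$

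We write $f=u_\varphi|_M$ and $\theta=(\varphi-a)/(b-a)$. Given $g\in L^1(M)$ and $\delta>0$, let $\psi_\delta$ be any solution of

$$(OP_\delta)\qquad \min_{\psi\in\mathcal D}\ \int_M|u_\psi-f-\delta g|\,ds .$$

Chaabane, Ferchichi and Kunisch [10] proved that $\psi_\delta$ exists and converges weak∗ to $\varphi$ as $\delta\to0$. We ask what this weak convergence conceals. What does $\psi_\delta$ look like, and how large is its error?

The answer involves the conformal map $\Theta$ from a rectangle $(0,\pi)\times(0,H)$ onto $\Omega$ which sends the lower side to $\Gamma_2$ and the upper side to $M$. This requirement determines $H$. We let $J=|\Theta'|$ on the lower side.

In the first two parts we show that a parameter which fits the data differs from $\varphi$, at small scales, by a function with a spectral gap. In the third part we deduce that a bang-bang parameter needs at least $(1-o(1))H^{-1}\log(1/\delta)$ switching points to fit $f$ within $O(\delta)$. If it has asymptotically no more, then near most points it is close to a square wave of period $2\pi HJ/\log(1/\delta)$ which equals $b$ on the fraction $\theta$ of each period. In other words, it is a pulse-width modulation of $\varphi$.

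In the fourth part we prove that $\psi_\delta$ achieves this minimal number. This holds along a sequence $\delta_j\to0$ for every non-analytic $g$, and as $\delta\to0$ for every non-lacunary $g$ (Definition 1). The fifth part verifies non-lacunarity for profiles with a jump and for Brownian noise.

In the last part we prove, for non-lacunary $g$ and in the sense of distributions on $\Gamma_2$, that

$$\log(1/\delta)\,(\psi_\delta-\varphi)\ \longrightarrow\ \mathfrak b:=\frac{2H}{\pi^2}\,J\,(b-a)^2\sum_{k\ge1}\frac{\sin^2(\pi k\theta)}{k^3}.\tag{2}$$

This bias is positive and depends neither on $g$ nor on $\Phi$. We also show that no family in $\mathcal D$ fitting $f$ within $O(\delta)$ has a larger one, which gives the exact stability constant.

Logarithmic stability for the Robin inverse problem was established in [3], [9] under smoothness assumptions on the coefficient; see [11] for estimates of optimal type in Hardy–Sobolev spaces. Uniqueness for bounded coefficients in Lipschitz domains was proved in [5]. Recent error estimates such as [8] concern piecewise constant coefficients. Rates for penalized $L^1$ fitting in exponentially ill-posed problems are given in [15]. We know of no earlier determination of the leading stability constant for the Robin problem, or of the fine structure of its unpenalized minimizers.

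The closest results on the structure of minimizers come from two other fields. Polyanskiy and Wu [18] showed, by counting zeros of a dual function, that the unpenalized likelihood estimator of a one-dimensional Gaussian mixture with subgaussian mixing law typically has at most logarithmically many atoms; see also [12]. We count zeros too, but obtain the sharp constant, and this is what forces local periodicity. In approximation theory, Kadec's theorem [14] gives equidistribution of alternation points along a subsequence, and our subharmonic argument is of the Jentzsch–Szegő type [6]. The method of Section 2 goes back to Markov's moment problem [1] and to Logan's study of high-pass signals [17]. Describing oscillations by their local rescaled limits follows [2], and the convexity used in Lemma 4 is familiar in optimal design [4].

## 1 Reduction to a rectangle

We use two facts from [10, Lemmas 2 and 3]: $u_b\le u_\psi\le u_a$ for $\psi\in\mathcal D$, and $\inf u_b>0$.

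By the Kellogg–Warschawski theorem, a conformal map of the disc onto $\Omega$ has a continuous nonvanishing derivative up to the boundary. The Neumann data of $u_\psi$ are in $L^2$, so Fourier series on the disc show that its trace lies in $H^1(\partial\Omega)$. In particular the states are uniformly bounded. Composing with the Schwarz–Christoffel map, we also see that

$$J(x)=|\Theta'(x)|\quad\text{and}\quad m(x)=|\Theta'(x+iH)|$$

are continuous and comparable to $\sin x$ on $[0,\pi]$.

Through $\Theta$, functions on $\Gamma_2$ or $M$ become functions of $x\in(0,\pi)$. We extend them evenly to $\mathbb T=\mathbb R/2\pi\mathbb Z$ and write $v=\sum_{k\ge0}\hat v_k\cos kx$. Unmarked integrals and the norms $\|\cdot\|_q$ refer to $dx$ on $(0,\pi)$, while

$$\|v\|=\int_M|v|\,ds=\int|v|\,m .$$

Let $\mathcal T_k$ be the space of cosine polynomials of degree at most $k$. Bernstein's inequality and the lower bound for $m$ give

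$$\|\tau\|_\infty\le C(k+1)^2\|\tau\|\qquad(\tau\in\mathcal T_k).\tag{3}$$

Let $U_\psi$ be the trace of $u_\psi$ on $\Gamma_2$, and put $U=U_\varphi$. Since $J$ is bounded, $U\in H^1(\mathbb T)$. Define two symmetric operators by

$$\Lambda\cos kx=\lambda_k\cos kx,\quad \lambda_k=k\tanh kH,\qquad T\cos kx=\frac{\cos kx}{\cosh kH}.$$

The difference of two states satisfies homogeneous Neumann conditions on three sides of the rectangle. If $W$ is its lower trace, it therefore equals $\sum\hat W_k\frac{\cosh k(H-y)}{\cosh kH}\cos kx$. Hence, for $\psi,\psi'\in\mathcal D$,

$$(u_{\psi'}-u_\psi)|_M=T(U_{\psi'}-U_\psi),\qquad(\Lambda+J\psi)(U_{\psi'}-U_\psi)=J(\psi-\psi')U_{\psi'}.\tag{4}$$

From now on we set

$$n=H^{-1}\log(1/\delta),$$

which need not be an integer. Estimates are understood for small $\delta$, with constants independent of $\delta$. A sequence of pairs $(\delta,\psi)$ with $\delta\to0$ and $\psi\in\mathcal D$ is called *consistent* if $\|u_\psi-f\|=O(\delta)$. We omit the index of the sequence and put

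$$\chi=\frac{\psi-a}{b-a},\qquad W=U_\psi-U,\qquad G=\Lambda W,\qquad A=J(b-a)U.$$

By (4),

$$G=-A(\chi-\theta)-J\psi W.\tag{5}$$

**Lemma 1** *Along a consistent sequence, $G$ is uniformly bounded, and*

$$|\hat W_k|\le Cn^2e^{-H(n-k)}\ \ (k\ge0),\qquad\|W\|_2\le C/n,\qquad\|W\|_\infty\to0.$$

**Proof:** The functions $W$, and hence $G$, are uniformly bounded. The coefficients of $v=TW$ are thus $O(e^{-kH})$, so $v$ is uniformly within $C\delta$ of its partial sum of degree $\lceil n\rceil$. Since $\|v\|=O(\delta)$, inequality (3) gives $\|v\|_\infty\le Cn^2\delta$, and the bound on $\hat W_k$ follows. For the other two claims, use this bound when $k\le n/2$. When $k>n/2$, use $|\hat W_k|\le C|\hat G_k|/k$ and $\sum\hat G_k^2\le C$. ■

## 2 Local limits and functions with a spectral gap

For a number $\vartheta\in(0,1)$, let $\mathcal G_\vartheta$ be the set of measurable $h:\mathbb R\to[0,1]$ such that the Fourier transform of $h-\vartheta$ vanishes on $(-1,1)$. An example is the $2\pi$-periodic square wave $S_\vartheta$, equal to 1 on $(0,2\pi\vartheta)$ and to 0 on $(2\pi\vartheta,2\pi)$.

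We call $x\in(0,\pi)$ *regular* if it is a Lebesgue point of $\theta$ and not an endpoint of $\mathcal K$. A *local limit* at $x$ is a weak∗ limit in $L^\infty(\mathbb R)$ of $t\mapsto\chi(x+t/n)$ along a subsequence.

**Lemma 2** *For a consistent sequence, every local limit $h$ at a regular point $x$ belongs to $\mathcal G_{\theta(x)}$. Along the same subsequence, $G(x+\cdot/n)$ converges weak∗ to $-A(x)(h-\theta(x))$.*

**Proof:** The convergence follows from (5) and Lemma 1. By Lemma 1 also, $\sum_{k\le rn}|\hat G_k|\to0$ for every $r<1$. So the limit annihilates every Schwartz function with spectrum in $[-r,r]$. Since $A(x)>0$, we get $h\in\mathcal G_{\theta(x)}$. ■

We now prove two extremal properties of the square wave. Put

$$\Pi_y(t)=\frac{y}{\pi(t^2+y^2)},\qquad z_\vartheta(y)=\frac2{\pi^2}\sum_{k\ge1}\frac{\sin^2(\pi k\vartheta)}{k^2}e^{-2ky}.$$

By Parseval's identity, $z_\vartheta(y)$ is the mean value of $(\Pi_y*S_\vartheta-\vartheta)^2$.

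**Lemma 3** *Let $h\in\mathcal G_\vartheta$.*

*(i) An interval on which $h=1$ a.e. has length at most $2\pi\vartheta$. An interval on which $h=0$ a.e. has length at most $2\pi(1-\vartheta)$.*

*(ii) For all $y,R>0$,*

$$\int_{\mathbb R}\Pi_R\,(\Pi_y*h-\vartheta)^2\,dt\le\coth(R/2)\,z_\vartheta(y).$$

*If $h$ is a translate of $S_\vartheta$, the integral is at least $\tanh(R/2)\,z_\vartheta(y)$.*

**Proof:** Fix $0<r<r'<1$. Let $\phi$ be smooth, zero on $[-r',r']$, and equal to 1 outside a compact subset of $(-1,1)$. In the convolution $\Pi_y*(h-\vartheta)$ we may replace $\Pi_y$ by the kernel with Fourier transform $\phi(\xi)e^{-y|\xi|}$. The $L^1$ norm of this kernel is controlled by the $H^1$ norm of its transform, which is $O(e^{-ry})$ for $y\ge1$. Thus the Poisson integral of $h-\vartheta$ and its gradient are $O(e^{-ry})$ for $y\ge2$.

Consequently there is a holomorphic function $F$ in the upper half-plane with

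$$\operatorname{Re}F(t+iy)=\Pi_y*h(t)\in(0,1),\qquad F(t+iy)-\vartheta=O(e^{-ry})\quad(y\ge2)$$

for each $r<1$. Let $\Psi$ map the strip $0<\operatorname{Re}z<1$ conformally onto the unit disc, with $\Psi(\vartheta)=0$. By invariance of harmonic measure, it sends the line $\operatorname{Re}z=1$ to an arc $\Sigma$ of length $2\pi\vartheta$, and $\omega=\operatorname{Re}\Psi^{-1}$ is the harmonic measure of $\Sigma$.

Put $B=\Psi\circ F$. The function $B(z)e^{-irz}$ is bounded, so by the Phragmén–Lindelöf principle it is bounded by 1. Letting $r\to1$ gives

$$|B(t+iy)|\le e^{-y}.\tag{6}$$

(i) If $h=1$ on an open interval, then $F$ and $B$ extend across it by reflection, and $B$ maps it into $\Sigma$. On this interval, (6) and the Cauchy–Riemann equations give $\partial_t\arg B=-\partial_y\log|B|\ge1$. So its length is at most $2\pi\vartheta$. The second claim follows by considering $1-h$.

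(ii) We use Littlewood's subordination argument. The function $(\omega-\vartheta)^2$ is subharmonic, with mean $z_\vartheta(y)$ on the circle of radius $e^{-y}$. Let $V$ be the harmonic function inside this circle with the same boundary values. By (6), $V\circ B$ is a bounded harmonic majorant of $(\operatorname{Re}F-\vartheta)^2$ in $\operatorname{Im}z>y$, continuous up to the boundary. The integral is therefore at most $V(B(iy+iR))$. By (6) and Harnack's inequality this is at most $\coth(R/2)V(0)$.

The last assertion holds because the $2\pi$-periodization of $\Pi_R$ is at least $(2\pi)^{-1}\tanh(R/2)$. ■

## 3 Bang-bang parameters with the fewest switching points

We say that $\psi$ is *bang-bang with $N$ switching points* $x_1<\dots<x_N$ if $\chi$ takes the values 0 and 1 alternately on the intervals into which these points cut $(0,\pi)$. The points $x_2,x_4,\dots$ cut $\Gamma_2$ into $\lfloor N/2\rfloor+1$ arcs, which we call *cells*. Let $\overline\psi$ be equal on each cell to the arclength mean of $\psi$ over that cell. It is computed from $\psi$ alone, without knowledge of $\delta$ or $\Theta$.

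**Theorem 1** *Assume (1). For every consistent sequence of bang-bang parameters, $\liminf N/n\ge1$. If $N/n\to1$, the following properties hold.*

- ***Equidistribution:*** *every interval $I\subset[0,\pi]$ contains $n|I|/\pi+o(n)$ switching points.*
- ***Local periodicity:*** *for every $R>0$,*
$$\int_0^\pi\ \min_{t_0}\int_{-R}^R\big|\chi(x+t/n)-S_{\theta(x)}(t-t_0)\big|\,dt\ dx\longrightarrow0.\tag{7}$$
- ***Strong convergence:*** *$\overline\psi\to\varphi$ in $L^q(\Gamma_2)$ for $1\le q<\infty$.*

**Proof:** Let $\ell_1(x)$ and $\ell_0(x)$ be the lengths, in the variable $x$, of the two parts of the cell containing $x$ on which $\chi=1$ and $\chi=0$ respectively. Put $\ell=\ell_0+\ell_1$.

*Step 1.* At every regular point,

$$\limsup n\ell_1(x)\le2\pi\theta(x),\qquad\limsup n\ell_0(x)\le2\pi(1-\theta(x)).\tag{8}$$

Indeed, from any subsequence we can extract one along which a local limit $h$ exists and the rescaled endpoints of both parts converge in $[-\infty,\infty]$. The part containing $x$ tends to an interval containing 0 on which $h$ has the corresponding value. Lemmas 2 and 3(i) bound its length. The other part then has an endpoint with a finite limit, and the same argument applies to it.

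The integral $\int1/\ell$ is the number of cells, so

$$\int\frac1{n\ell}=\frac{N}{2n}+O(1/n).$$

By (8), $\liminf1/(n\ell)\ge1/(2\pi)$ a.e. Fatou's lemma gives $\liminf N/n\ge1$.

*Step 2.* Suppose $N/n\to1$. The integral of $\frac1{n\ell}-\frac1{2\pi}$ tends to zero, and so does the integral of its negative part, by dominated convergence. Hence $1/(n\ell)\to1/(2\pi)$ in $L^1$. An interval $I$ contains $2\int_I dx/\ell+O(1)$ switching points, so equidistribution follows.

Combining this convergence with (8), we obtain

$$n\ell_1\to2\pi\theta,\qquad n\ell_0\to2\pi(1-\theta)\qquad\text{in measure}.\tag{9}$$

Near a regular point $a$ is constant and $J$ is continuous and positive. At such a point $\overline\psi=a+(b-a)\ell_1/\ell+o(1)$. By (9), $\overline\psi\to\varphi$ in measure, and boundedness gives convergence in $L^q$.

*Step 3.* Let $d=\min\{1,\,|n\ell_1-2\pi\theta|+|n\ell_0-2\pi(1-\theta)|\}$. Then $\int d\to0$. By Fubini's theorem, every subsequence has a further one along which $\int_{-R}^Rd(x+t/n)\,dt\to0$ for almost every $x$.

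Fix such an $x$ which is regular, and a small $\varepsilon>0$. Consider the rescaled cells whose two lengths are within $\varepsilon$ of $2\pi\theta(x)$ and $2\pi(1-\theta(x))$. As $x$ is a Lebesgue point, they cover $[-R,R]$ up to a set of measure $o(1)$. Only boundedly many of them meet $[-R,R]$, and all cells begin with the same value of $\chi$. The inner minimum in (7) is therefore $O(\varepsilon)+o(1)$. Since $\varepsilon$ is arbitrary, (7) follows by dominated convergence. ■

## 4 Number of switching points of the optimal control

Let $E_k=E_k(g)=\min_{\tau\in\mathcal T_k}\|g-\tau\|$. This sequence decreases to zero.

**Definition 1** *The profile $g\in L^1(M)$ is non-analytic if $\limsup E_k^{1/k}=1$. It is non-lacunary if*

$$\lim_{k\to\infty}\big(E_k-E_{\lfloor(1+\gamma)k\rfloor}\big)^{1/k}=1\quad\text{for every }\gamma>0.$$

The second condition implies the first. By (3) and Bernstein's theorem, the first says that $g$ does not agree a.e. with a real analytic function on $\mathbb T$. Some restriction on $g$ is needed: for $g=1$ and small $\delta$, the parameter $\varphi U/(U+\delta)$ fits the data exactly.

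In this section $g$ is non-analytic and $\psi=\psi_\delta$. Comparison with $\varphi$ gives

$$\|u_\psi-f\|\le2\delta\|g\|,\tag{10}$$

so every sequence of minimizers with $\delta\to0$ is consistent.

### 4.1 Optimality condition and adjoint state

**Lemma 4** *There is $\sigma\in L^\infty(M)$ with $\|\sigma\|_\infty=1$ such that*

$$\int_M\sigma\,(f+\delta g-u_\psi)\,ds=\|f+\delta g-u_\psi\|,\qquad\int_M\sigma\,(u_{\psi'}-u_\psi)\,ds\le0\quad(\psi'\in\mathcal D).\tag{11}$$

*The function $\mu=m\sigma$ satisfies*

$$|\hat\mu_k|\le C\min\{1,\ n^2e^{-H(n-k)}\}.\tag{12}$$

**Proof:** The set of states is convex. Indeed, $tu_{\psi_1}+(1-t)u_{\psi_2}$ is the state of

$$\frac{t\psi_1U_{\psi_1}+(1-t)\psi_2U_{\psi_2}}{tU_{\psi_1}+(1-t)U_{\psi_2}}\in\mathcal D .$$

The minimum in $(OP_\delta)$ is positive, since otherwise $g=TW/\delta$ and $E_k=O(e^{-kH})$. We separate the set of traces of states from the open ball with centre $f+\delta g$ and radius equal to this minimum. The Hahn–Banach theorem gives (11).

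The coefficients of $\mu$ are bounded, so it suffices to prove the second bound in (12) for $k\le n$. Let $K=2\lceil2n\rceil$ and

$$X=\cos kx-\frac{\lambda_k}2\left(\frac{\cos(K+k)x}{\lambda_{K+k}}+\frac{\cos(K-k)x}{\lambda_{K-k}}\right).$$

Then $|X|\le2$, and $TX=\cos kx/\cosh kH+O(\delta^3)$. Since $K$ is even,

$$|\Lambda X|=\lambda_k|\cos kx|\,(1-\cos Kx)\le kK|\sin x|\le Cn^2J.$$

By (1), the function $\psi'=(\varphi U-\varepsilon\Lambda X/J)/(U+\varepsilon X)$ belongs to $\mathcal D$ for $\varepsilon=\pm c_0n^{-2}$, where $c_0>0$ is a small constant. Adding to $u_\varphi$ the harmonic function with lower trace $\varepsilon X$ and zero flux on the other three sides gives the state $u_{\psi'}$. Its trace on $M$ is $f+\varepsilon TX$. Now (10) and (11) give $\varepsilon\int\mu\,TX\le2\delta\|g\|$ for both signs of $\varepsilon$, which proves (12). ■

The operator $\Lambda+J\psi\ge\Lambda+Ja$ is coercive on even functions in $H^{1/2}(\mathbb T)$. So there is a unique even solution $P$ of

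$$(\Lambda+J\psi)P=T\mu.$$

It is nonzero and lies in $H^1(\mathbb T)$. By (12),

$$\|P\|_2\le C\|T\mu\|_2\le Cn^3\delta.\tag{13}$$

The adjoint state is

$$p(x,y)=\sum_{k\ge0}\left(\hat P_k\frac{\cosh k(H-y)}{\cosh kH}+\hat\mu_k\frac{\sinh ky}{k\cosh kH}\right)\cos kx,\tag{14}$$

where $\sinh(ky)/k$ means $y$ for $k=0$. It is continuous on $\mathbb T\times[0,H)$ and harmonic inside. On $y=0$ it satisfies $p=P$ and $p_y=J\psi P$. In particular it is not constant.

**Lemma 5** *For every $\delta>0$, the minimizer $\psi_\delta$ is bang-bang with a finite number $N_\delta$ of switching points. The function $p(\cdot,H/2)$ has at least $2N_\delta$ zeros on $\mathbb T$.*

**Proof:** By (4) and (11), $\int PJ(\psi-\psi')U_{\psi'}\le0$ for all $\psi'\in\mathcal D$. Choose $\psi'=a$ where $P>0$ and $\psi'=b$ elsewhere. The integrand is then nonnegative, so $\psi=a$ a.e. on $\{P>0\}$ and $\psi=b$ a.e. on $\{P<0\}$.

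The set $\{P=0\}$ is null, by the argument of [5]. Indeed, $p_x-ip_y$ is a nonzero holomorphic function in the Hardy class $H^2$ of the cylinder $\mathbb T\times(0,H/2)$. Its boundary values $P'-iJ\psi P$ vanish a.e. on $\{P=0\}$, and by the Luzin–Privalov theorem they cannot vanish on a set of positive measure.

Every component $O$ of $\{p\ne0\}$ in $\mathbb T\times[0,H/2]$ meets the upper circle. Otherwise we could test the equation with $p1_O$ and obtain

$$\int_O|\nabla p|^2\,dx\,dy+\int_{O\cap\{y=0\}}J\psi P^2\,dx=0,$$

which would make $p$ constant.

Suppose $P$ has alternating signs at $2N$ points of $\mathbb T$. These points lie in different components. For an arc joining two of them inside one component would separate from the upper circle a point of the opposite sign. We can therefore join the $2N$ points to the upper circle by disjoint arcs on which $p\ne0$. Such arcs preserve the cyclic order, so $p(\cdot,H/2)$ has at least $2N$ zeros.

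This function is real analytic and not identically zero, so $N$ is bounded. Since $P$ is even, $N$ sign changes in $(0,\pi)$ give $2N$ on $\mathbb T$, and the lemma follows. ■

### 4.2 Asymptotic behaviour

**Theorem 2** *Assume (1). If $g\in L^1(M)$ is non-analytic, then*

$$\liminf_{\delta\to0}\frac{N_\delta}{\log(1/\delta)}=\frac1H,$$

*and the three properties of Theorem 1 hold for $\psi_\delta$ along a sequence $\delta_j\to0$. If $g$ is non-lacunary, then the limit exists, and the three properties hold as $\delta\to0$.*

**Proof:** By Theorem 1 it suffices to prove $\limsup N_\delta/n\le1$, along one sequence in the first case and along every sequence in the second.

*Step 1.* We show that there are integers $k_*$ such that

$$k_*=n+o(n),\qquad|\hat\mu_{k_*}|\ge e^{-o(n)}.\tag{15}$$

Let $k,l$ be integers with $n\le k\le l\le3n$. Put $v=(u_\psi|_M-f)/\delta=TW/\delta$. Its partial sum $\tau$ of degree $k$ satisfies $\|v-\tau\|\le Ce^{-H(k-n)}$. Let $\tau'\in\mathcal T_l$ be a best approximation of $g$. By (11),

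$$E_k\le\int\mu\,(g-v)+\|v-\tau\|\le E_l+\int\mu\,(\tau'-\tau)+2\|v-\tau\|.$$

By (10), $\|\tau'-\tau\|$ is bounded, so (3) gives

$$E_k-E_l\le Cn^3\Big(e^{-H(k-n)}+\max_{i\le l}|\hat\mu_i|\Big).\tag{16}$$

*First case: $g$ is non-analytic.* Since $E_k=\sum_{i\ge k}(E_i-E_{i+1})$, there are $k_j\to\infty$ and $\varepsilon_j\to0$ with $E_{k_j}-E_{k_j+1}\ge e^{-\varepsilon_jk_j}$. We may assume $\varepsilon_j\ge k_j^{-1/2}$. Choose $\delta_j$ so that $n=(1-\sqrt{\varepsilon_j})k_j$. Then (16) gives $\max_{i\le k_j+1}|\hat\mu_i|\ge e^{-o(n)}$.

*Second case: $g$ is non-lacunary.* For small $\gamma>0$ take $k=\lceil(1+\gamma)n\rceil$ and $l=\lfloor(1+\gamma)k\rfloor$. Then (16) gives $\max_{i\le l}|\hat\mu_i|\ge e^{-o(n)}$. This remains true if $\gamma$ tends to zero sufficiently slowly.

In both cases we have found $k_*\le n+o(n)$ with $|\hat\mu_{k_*}|\ge e^{-o(n)}$. Estimate (12) forces $k_*\ge n-o(n)$, which proves (15).

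*Step 2.* Let $Q=\delta^{-1/2}p(\cdot,H/2)$. In (14), the terms containing $\hat P_k$ contribute $O(n^3e^{-H(n+k)/2})$ to $\hat Q_k$, by (13). Hence (12) and (15) give

$$|\hat Q_k|\le Cn^3e^{-H|k-n|/2},\qquad|\hat Q_{k_*}|\ge e^{-o(n)}.$$

Thus $Q$ is holomorphic for $|\operatorname{Im}z|<H/2$, and for $0<t<H/4$,

$$e^{nt-o(n)}\le\tfrac12|\hat Q_{k_*}|e^{k_*t}\le\max_x|Q(x+it)|\le Cn^3e^{nt}.$$

The functions $V(x+it)=n^{-1}\log|Q(x+it)|-t$ are subharmonic in $0<t<H/4$. They are bounded above by $o(1)$, and their maxima on $t=H/8$ tend to zero.

We use the following compactness theorem [13, Theorem 4.1.9]. A sequence of subharmonic functions on a connected open set, locally bounded above and not tending locally uniformly to $-\infty$, has a subsequence converging in $L^1_{loc}$ to a subharmonic function $V_\infty$. Along it, $\limsup\max_KV\le\max_KV_\infty$ for compact $K$. Here every such limit is nonpositive and attains the value zero, so it vanishes identically. Therefore

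$$n^{-1}\mathcal J(t)\to t\ \text{ in }L^1_{loc}(0,H/4),\qquad\text{where }\ \mathcal J(t)=\frac1{2\pi}\int_{\mathbb T}\log|Q(x+it)|\,dx .$$

The function $\mathcal J$ is even and convex. By Jensen's formula, $2\mathcal J'(t)$ is, for almost every $t>0$, the number of zeros of $Q$ in $\mathbb T\times(-t,t)$. Lemma 5 gives $\mathcal J'\ge N_\delta$ on $(0,H/4)$. Since $\mathcal J'/n\to1$ in the sense of distributions, $\limsup N_\delta/n\le1$. ■

## 5 Particular cases: noise with a jump and Brownian noise

Fix $\gamma\in(0,1)$ and a nondegenerate compact interval $I\subset(0,\pi)$ with midpoint $x_0$. Put

$$l=\lfloor(1+\gamma)k\rfloor,\qquad L=\frac{\pi}{1+3\gamma/4},\qquad\omega_k(x)=\Big(\cos\frac{x-x_0}2\Big)^{2\lfloor\gamma k/2\rfloor}.$$

A *window* is a closed subinterval of $I$ of length $L/k$.

**Lemma 6** *There are $C,c_1>0$ and $k_0$, independent of $g$, such that the following holds for $k\ge k_0$.*

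*(i) Let $\rho\in g+\mathcal T_l$ and $\varepsilon>0$. If $\rho\ge\varepsilon$ a.e. on a window, or $\rho\le-\varepsilon$ a.e. on a window, then $\varepsilon\le Ck(\|\rho\|-E_l(g))$.*

*(ii) If $\tau\in\mathcal T_{k+1}$ and $\max_{\mathbb T}|\tau\omega_k|>e^{-c_1k}\|\tau\|_\infty$, then $|\tau|\ge c_1\max_{\mathbb T}|\tau\omega_k|$ on some window.*

**Proof:** (i) By duality there is $\sigma$ with $|\sigma|\le1$ such that $m\sigma$ is orthogonal to $\mathcal T_l$ and $\int m\sigma g=E_l$. Then

$$\|\rho\|-E_l=\int(|\rho|-\sigma\rho)\,m .$$

It suffices to bound $k\int_{I'}(1\pm\sigma)\,dx$ from below, uniformly over windows $I'$, large $k$ and such functions $\sigma$. If this were impossible, we could rescale a sequence of counterexamples by the factor $l$ around the windows. As $m$ is continuous and positive on $I$, a weak∗ limit of $(1+\sigma)/2$ would belong to $\mathcal G_{1/2}$. It would equal 0 or 1 on an interval of length $(1+\gamma)L>\pi$, contrary to Lemma 3(i).

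(ii) Outside the middle half of $I$ we have $\omega_k\le e^{-c_1k}$ if $c_1$ is small. So $|\tau\omega_k|$ attains its maximum at a point $x^*$ of that middle half. The degree $d$ of $\tau\omega_k$ is at most $(1+\gamma/2)k+1$. The lemma of M. Riesz [7, Section 5.1] gives

$$|\tau\omega_k|(x)\ge|\tau\omega_k|(x^*)\cos d(x-x^*)\quad\text{for }d|x-x^*|\le\pi/2.$$

Since $dL/k$ stays below a constant smaller than $\pi$, and $\omega_k\le1$, the window centred at $x^*$ has the required property for small $c_1$. ■

**Theorem 3** *(a) If $g\in L^1(M)$ has finite and different one-sided limits at some point of $M$, then $g$ is non-lacunary.*

*(b) Let $g_0\in L^1(M)$ be Hölder continuous on some subarc. Let $\mathsf B$ be a Brownian motion indexed by arclength on $M$ and starting at the endpoint $x=0$. Then $g_0+\mathsf B$ is almost surely non-lacunary.*

**Proof:** For each $\gamma\in(0,1)$ and $\varepsilon_0>0$ we must show that

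$$E_k(g)-E_l(g)\le e^{-\varepsilon_0k}\tag{17}$$

holds for only finitely many $k$. By monotonicity, countably many pairs $(\gamma,\varepsilon_0)$ suffice.

*(a)* Centre $I$ at the jump, and take it so small that $g$ is bounded on it. Suppose (17) holds along a sequence, and let $\tau_k\in\mathcal T_k$ be best approximations of $g$. By (3), $\|\tau_k\|_\infty\le Ck^2$.

The polynomials $\tau_k\omega_k$ are uniformly bounded. Otherwise Lemma 6(ii) would give windows on which $g-\tau_k$ has constant sign and modulus at least 1, contrary to Lemma 6(i) and (17). A subsequence of $(\tau_k\omega_k)(x_0+z/k)$ therefore converges locally uniformly to an entire function $F$ of exponential type at most $1+\gamma/2$, bounded on $\mathbb R$. Since $\omega_k(x_0+z/k)\to1$ locally uniformly, $\tau_k(x_0+z/k)$ has the same limit.

By Lemma 6(i) and (17), $F-g(x_0+)$ vanishes somewhere in every closed interval of length $L$ in $(0,\infty)$. Its positive zeros thus have lower density at least $1/L>(1+\gamma/2)/\pi$. By the Cartwright–Levinson theorem [16, Lecture 17], the positive zeros of a nonzero entire function of type at most $d$, bounded on $\mathbb R$, have upper density at most $d/\pi$. Hence $F\equiv g(x_0+)$. The negative half-line gives $F\equiv g(x_0-)$, a contradiction.

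*(b)* Choose $I$ and $\alpha\in(0,1/2)$ so that $g_0\in\mathcal C^\alpha(I)$. Let $\mathcal E_k$ be the set of functions $g$ satisfying (17) and $\|g\|+[g]_{\mathcal C^\alpha(I)}\le k$, where the bracket is the Hölder seminorm. Put $\phi_k=\cos(k+1)x-1$.

*Step 1.* We claim that, for a small $r>0$ and all large $k$,

$$g\in\mathcal E_k\ \text{ and }\ g+\lambda\phi_k\in\mathcal E_k\quad\Longrightarrow\quad|\lambda|\le e^{-r^3k}.\tag{18}$$

Let $\rho,\rho'$ be the residuals of best approximations from $\mathcal T_k$ of these two functions. Both lie in $g+\mathcal T_l$, and their norms are at most $E_l(g)+e^{-\varepsilon_0k}$. The same holds for $\overline\rho=(\rho+\rho')/2$. As $\|\overline\rho\|\ge E_l(g)$,

$$\|\rho\|+\|\rho'\|-\|\rho+\rho'\|\le2e^{-\varepsilon_0k}.\tag{19}$$

By (3) and Bernstein's inequality, the Hölder seminorms of $\rho$ and $\rho'$ on $I$ are $O(k^4)$. The polynomial $\tau=\rho'-\rho\in\mathcal T_{k+1}$ has leading coefficient $\lambda$, and $\|\tau\|_\infty\le Ck^3$.

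Suppose $|\lambda|>e^{-r^3k}$. By Jensen's formula the mean of $\log|\tau|$ on $\mathbb T$ is at least $\log|\lambda/2|$. Hence $|\tau|\ge e^{-\pi r^2k-o(k)}$ somewhere in $[x_0-r,x_0+r]$. On that interval $\omega_k\ge e^{-r^2k}$, so $\max|\tau\omega_k|\ge e^{-5r^2k}$. Choose $r$ with

$$5r^2<c_1,\qquad5r^2(1+1/\alpha)<\varepsilon_0.$$

Lemma 6(ii) gives a window on which $|\rho'-\rho|\ge\varepsilon:=c_1e^{-5r^2k}$. By Lemma 6(i) and continuity, $|\overline\rho|\le\varepsilon/8$ at some point of this window. Near that point, on an interval of length at least $(\varepsilon/(Ck^4))^{1/\alpha}$, the functions $\rho$ and $\rho'$ have opposite signs and moduli at least $\varepsilon/4$. The left side of (19) is then at least a constant times $\varepsilon^{1+1/\alpha}k^{-4/\alpha}$. This contradicts the choice of $r$ and proves (18).

*Step 2.* The function $\phi_k$ vanishes at $x=0$. Its arclength derivative $\dot\phi_k=\phi_k'/m$ is $O(k^2)$. We can write

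$$\mathsf B=Y\phi_k/\|\dot\phi_k\|_{L^2(M)}+\mathsf B',$$

where $Y=\|\dot\phi_k\|_{L^2(M)}^{-1}\int_M\dot\phi_k\,d\mathsf B$ is a standard normal variable independent of $\mathsf B'$. Conditioning on $\mathsf B'$ and using (18), we see that $g_0+\mathsf B\in\mathcal E_k$ has probability at most $Ck^2e^{-r^3k}$. By the Borel–Cantelli lemma, almost surely this occurs only finitely often. The norm condition in the definition of $\mathcal E_k$ holds almost surely for all large $k$, so (17) fails for all large $k$. ■

## 6 Application to the Robin inverse problem: the exact stability constant

Let $\mathfrak b$ be defined by (2), and let $\mathcal D_\delta=\{\psi\in\mathcal D:\ \|u_\psi-f\|_{L^1(M)}\le\delta\}$.

**Theorem 4** *Assume (1), and let $\eta\in H^1(\Gamma_2)$.*

*(i) If $g$ is non-lacunary, then*

$$\lim_{\delta\to0}\ \log(1/\delta)\int_{\Gamma_2}(\psi_\delta-\varphi)\,\eta\,ds=\int_{\Gamma_2}\mathfrak b\,\eta\,ds .$$

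*(ii) If $\eta\ge0$, then*

$$\lim_{\delta\to0}\ \log(1/\delta)\sup_{\psi\in\mathcal D_\delta}\int_{\Gamma_2}(\psi-\varphi)\,\eta\,ds=\int_{\Gamma_2}\mathfrak b\,\eta\,ds,$$

*and the same limit with the infimum in place of the supremum is zero.*

**Proof:** In (i) we can write $\eta$ as a difference of nonnegative $H^1$ functions, so we assume $\eta\ge0$ throughout. Consider any consistent sequence, and put $\zeta=\eta/U\in H^1(\mathbb T)$ and $\phi=\eta/U^2$.

*Step 1.* By (5), $J(\psi-\varphi)=-(G+J\psi W)/U$. Using this identity twice, we find

$$\int J(\psi-\varphi)\eta=-\int W(\Lambda\zeta+J\varphi\zeta)+\int(G+J\psi W)W\phi .$$

By Lemma 1, $nW$ is bounded in $L^2$ and each of its Fourier coefficients tends to zero. So it tends weakly to zero. Moreover $n\|W\|_2^2\to0$. Hence

$$n\int_{\Gamma_2}(\psi-\varphi)\,\eta\,ds=n\int GW\phi+o(1).\tag{20}$$

*Step 2.* For $y>0$ put

$$G_y(x)=\int_{\mathbb R}\Pi_y(t)\,G(x+t/n)\,dt=\sum_{k\ge1}\hat G_ke^{-ky/n}\cos kx.$$

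Parseval's identity and Lemma 1 give, for $y_0\ge0$,

$$\int_{y_0}^\infty\|G_y\|_2^2\,dy\le Ce^{-y_0}+o(1).\tag{21}$$

We claim that

$$n\int GW\phi=2\int_0^\infty\Big(\int G_y^2\phi\Big)dy+o(1).\tag{22}$$

Both main terms are $O(\|\phi\|_\infty)$, and $\phi$ is continuous and even. So it suffices to check the identity on $\mathbb T$ with $e^{ijx}$ in place of $\phi$, for fixed $j$. Let $\gamma_k$ be the complex Fourier coefficients of $G$. The frequencies $|k|\le n/2$ contribute $o(1)$, by Lemma 1. The remaining terms are $\gamma_k\gamma_{-k-j}$ multiplied by $n/\lambda_{|k|}$ on the left and by $2n/(|k|+|k+j|)$ on the right. These factors differ by $O(1/n)$, and (22) follows.

By (20) and (22), the lower limit of the left side of (20) is nonnegative. Since $\varphi\in\mathcal D_\delta$, this proves the assertion about the infimum.

*Step 3.* Fix $y,R>0$, and set

$$D(x)=\int_{\mathbb R}\Pi_R(t)\,G_y(x+t/n)^2\,dt.$$

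These functions are uniformly bounded. By symmetry of $\Pi_R$ and continuity of $\phi$, we have $\int G_y^2\phi=\int D\phi+o(1)$.

Let $x$ be regular. Along a subsequence with local limit $h$, Lemma 2 and dominated convergence give

$$D(x)\longrightarrow A(x)^2\int_{\mathbb R}\Pi_R\,(\Pi_y*h-\theta(x))^2\,dt.\tag{23}$$

By Lemma 3(ii), $\limsup D(x)\le\coth(R/2)A(x)^2z_{\theta(x)}(y)$. We apply Fatou's lemma in $x$ and let $R\to\infty$. We then integrate in $y$, using boundedness for $y\le y_0$ and (21) for $y>y_0$. This yields

$$\limsup\ n\int_{\Gamma_2}(\psi-\varphi)\,\eta\,ds\le\int A^2\phi\ \Big(2\int_0^\infty z_\theta(y)\,dy\Big)=\frac1H\int_{\Gamma_2}\mathfrak b\,\eta\,ds.\tag{24}$$

The equality uses $A^2\phi=J^2(b-a)^2\eta$ and $ds=J\,dx$.

*Step 4.* Now let $\psi=\psi_\delta$ with $g$ non-lacunary. By Theorem 2, (7) holds. Every sequence $\delta\to0$ thus has a subsequence for which, at almost every $x$, all local limits are translates of $S_{\theta(x)}$. Along it, (23) and the last assertion of Lemma 3 give

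$$\liminf D(x)\ge\tanh(R/2)A(x)^2z_{\theta(x)}(y)\quad\text{a.e.}$$

Fatou's lemma, with $R\to\infty$, gives the lower bound matching (24). This proves (i).

Finally, take for $g$ a nonconstant step function with $\|g\|\le1/2$. It is non-lacunary by Theorem 3, and $\psi_\delta\in\mathcal D_\delta$ by (10). Together, (i) and (24) give the limit of the supremum in (ii). ■

**Conclusion:** For a coefficient satisfying (1) and a fixed non-lacunary noise profile, the unpenalized $L^1$ fit is asymptotically a pulse-width modulation of $\varphi$. Among bang-bang parameters fitting the data within $O(\delta)$ it has asymptotically the fewest switching points. Among all admissible parameters with that accuracy it has the largest bias. Its number of switching points reveals $\log(1/\delta)$, and averaging over each cell recovers $\varphi$ strongly with no parameter to choose. The periodicity is established in the mean sense (7), and no uniformity with respect to $g$ is claimed. Coefficients touching the bounds and domains in higher dimensions are not covered.
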